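# Angles of the external field projector for convex potentials in a one-cut regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue correlations of a random hermitian matrix with weight $\exp(-N\,{\rm tr}(V(M)-MA))$ are determinants of a non-orthogonal projector $K$, which is defined only up to conjugation by a function. We take a uniformly convex polynomial $V$ and a bounded source $A$ of any rank, subject to an explicit condition that keeps the spectrum in one cut. We show that a suitable conjugate of $K$ stays bounded as $N\to\infty$. Its angles are asymptotically those of the Cauchy projector of a Jordan curve $\gamma$ drawn on the spectral curve. The joint law of all $N$ eigenvalues therefore stays at bounded $\chi^2$ distance from a one-matrix model without source. The infimum of this distance over all potentials is $e^{I^L(\gamma)/24}-1+o(1)$, where $I^L$ is the Loewner energy.

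## 1. Introduction.

Universality is usually a statement about a few neighbouring levels of a large random matrix. One may also compare two ensembles through the joint law of all their levels. We shall do this for the measure
$$Z^{-1}\exp\left(-N\,{\rm tr}\,V(M)+N\,{\rm tr}\,MA\right)d^{N^2}M \tag{1.1}$$
on hermitian $N\times N$ matrices. Let $a_0,\dots,a_{N-1}$ be the eigenvalues of $A$, let $\nu=\frac1N\sum\delta_{a_l}$, and let $\rho_N$ be the joint density of the eigenvalues of $M$.

Let $\mathcal P$ be the space of polynomials of degree less than $N$. Let $\mathcal X$ be the space of solutions of $\prod_l(N^{-1}\partial_x-a_l)g=0$; for distinct $a_l$ it is spanned by the $e^{Na_lx}$. To a real function $U$, called the gauge, we attach
$$\mathcal F_U=e^{-N(V-U)}\mathcal P,\qquad \mathcal G_U=e^{-NU}\mathcal X .$$
When both spaces lie in $L^2(\mathbb R)$, let $K_U$ be the projector onto $\mathcal F_U$ along $\mathcal G_U^\perp$. Extending a gaussian formula of Brézin and Hikami [1], Zinn-Justin [2] showed that the correlation functions of (1.1) are $\det K(\lambda_i,\lambda_j)$ with $K=K_{V/2}$. He also observed that this projector is not orthogonal. A change of gauge conjugates $K$ by a function and leaves the determinants unchanged.

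We ask how close to orthogonal the projector can be made. Let $\theta_1\ge\dots\ge\theta_N$ be the principal angles between $\mathcal F_U$ and $\mathcal G_U$, so that $\|K_U\|=1/\cos\theta_1$. We set $\theta_j=0$ for $j>N$.

These angles have a statistical meaning. If $\Psi_F,\Psi_G$ are the normalized Slater determinants of the two spaces, then $\rho_N=\Psi_F\Psi_G/(\Psi_F,\Psi_G)$ and $|(\Psi_F,\Psi_G)|=\prod\cos\theta_j$. Moreover $\Psi_F^2$ is the eigenvalue density $\rho_N^W$ of the model with potential $W=2(V-U)$ and no source. Hence
$$1+\chi^2(W)\equiv\int\frac{\rho_N(\lambda)^2}{\rho_N^W(\lambda)}\,d^N\lambda=\prod_j\frac1{\cos^2\theta_j}. \tag{1.2}$$
The choice of gauge matters. For $V=x^2/2$, $A=a\cdot 1$ and $U=V/2$, the quantity (1.2) equals $e^{N^2a^2}$, so $\|K\|\ge e^{Na^2/2}$.

We fix a real polynomial $V$ with $V''\ge\kappa>0$, a compact interval $J$ and $\delta>0$. A probability measure $\nu$, or a source with that spectral measure, is called *admissible* if it is carried by $J$ and
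$$\kappa\int\frac{d\nu(t)}{(s-t)^2+\delta^2}\ge1\qquad\hbox{for all }s\in J. \tag{1.3}$$
Suppose that $\nu_0$ is carried by $J$ and $\kappa\int(s-t)^{-2}d\nu_0(t)>1$ on $J$, the value $+\infty$ being allowed. By compactness, all measures on $J$ close to $\nu_0$ are then admissible for a common $\delta$. This applies whenever $\nu_0$ has a density bounded below on $J$, however long $J$ is. Thus (1.3) is not a weak field assumption.

For an analytic Jordan curve $\gamma$, the Cauchy projector $\mathcal C_\gamma$ acts on $L^2$ of arc length. Its range consists of the functions holomorphic outside $\gamma$ and zero at infinity, and its kernel of those holomorphic inside. The Kerzman–Stein operator $\mathcal C_\gamma-\mathcal C_\gamma^*$ has a smooth integral kernel and vanishes only for circles [3]. We write its eigenvalues as $\pm i\mu_j(\gamma)$, with $\mu_1\ge\mu_2\ge\dots\ge0$. The Loewner energy is $I^L(\gamma)=-12\log\det(1-B^*B)$, where $B$ is the Grunsky matrix of $\gamma$ [4], recalled in section 5.

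To each admissible $A$ we shall attach a convex function $U_A$ and an analytic Jordan curve $\gamma_A$. The curve is a circle only if $A$ is scalar. For $V=x^2/2$ it is $\{w:\int|w-t|^{-2}d\nu(t)=1\}$.

**Theorem.** *Fix $V,J,\delta$ as above. The following hold as $N\to\infty$, uniformly over admissible sources of size $N$.*

*(i) In the gauge $U_A$,*
$$\sum_j\left(\tan\theta_j-\mu_j(\gamma_A)\right)^2\to0 .$$
*In particular $\|K_{U_A}\|=\|\mathcal C_{\gamma_A}\|+o(1)=O(1)$.*

*(ii) Taking the infimum over all measurable $W:\mathbb R\to\mathbb R$ with finite partition function,*
$$\inf_W\int\frac{\rho_N^2}{\rho_N^W}=\exp\frac{I^L(\gamma_A)}{24}+o(1)=O(1). \tag{1.4}$$
*The potential $W_A=2(V-U_A)$ attains the infimum up to $o(1)$.*

By the Cauchy–Schwarz inequality, an event concerning the eigenvalues which has probability $p$ for the potential $W_A$ has probability $O(\sqrt p)$ in the external field.

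For non-gaussian $V$, detailed asymptotics have been obtained for sources with two eigenvalues [5] and for equispaced sources [6]. The closest result we know on the whole joint law is that of Figalli and Guionnet [7], building on [8]. They construct an approximate transport from the model without source when the coupling is small enough. Here there is no smallness assumption, and the best possible $\chi^2$ distance is computed. The factor $e^{I^L/24}$ is known from Coulomb gases confined to a prescribed Jordan curve [9]. In (1.4) the particles lie on the real line and the curve is generated by the source. The relation between $I^L$ and the $\mu_j$ that we use is not claimed as new; see [10].

Section 2 constructs $U_A$ and $\gamma_A$. Sections 3 and 4 show that $\mathcal F_U$ and $\mathcal G_U$ converge to two different Hardy spaces. Section 5 deduces the theorem, and section 6 treats the gaussian case.

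## 2. The spectral curve.

The functional equations of this section are familiar at a formal level [11]. We need their regularity, which we prove by extending Biane's analysis of the gaussian case [12].

*Loop equations.* Let $A$ be admissible. Consider the model of size $n=kN$ with source $A_n=A\otimes1_k$, and define a probability measure on $\mathbb R\times J$ by
$$\int f(y)v(t)\,d\sigma_n=\left\langle\tfrac1n{\rm tr}\,f(M)v(A_n)\right\rangle .$$
Integration by parts against $M^{2j+1}$ gives
$$\int y^{2j+1}(V'(y)-t)\,d\sigma_n\le(2j+1)\int y^{2j}d\sigma_n .$$
So each moment is bounded by a constant depending only on $V$, $J$ and its order.

The Hessian of the action is at least $n\kappa$. By the Brascamp–Lieb inequality [13], $\frac1n{\rm tr}(z-M)^{-1}$ has variance $O(n^{-2})$ for non-real $z$. We fix a limit point $\sigma$ of $\sigma_n$; section 5 shows that the choice is immaterial. Let $\rho$ be its first marginal and $G(z)=\int(z-y)^{-1}d\rho(y)$. Integration by parts against $(z-M)^{-1}v(A_n)$ yields in the limit
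$$G(z)\int\frac{v(t)}{z-y}\,d\sigma=\int\frac{(V'(y)-t)\,v(t)}{z-y}\,d\sigma \tag{2.1}$$
for every continuous $v$.

We call a *solution* any probability measure which obeys these moment bounds and (2.1), and whose second marginal $\nu$ is admissible. Solutions form a weakly compact set. For a solution, write $d\sigma=d\sigma_t(y)\,d\nu(t)$ and
$$a=V'-G,\qquad G_t(z)=\int\frac{d\sigma_t(y)}{z-y},\qquad P_t(z)=\int\frac{V'(z)-V'(y)}{z-y}\,d\sigma_t(y).$$
Then $P_t\ge\kappa$ on the real axis, and (2.1) says that $(a-t)G_t=P_t$ for almost every $t$. Consequently, for $w\notin J$,
$$E(z,w)\equiv V'(z)-w-\int\frac{P_t(z)}{w-t}\,d\nu=(a(z)-w)\,H(z,w),\qquad H\equiv1-\int\frac{G_t(z)}{w-t}\,d\nu. \tag{2.2}$$

*Boundary values.* On a fixed circle $|w|=w_1$ around $J$ we have $E\sim V'(z)$ for large $z$. So $E(z,\cdot)$ has exactly one zero outside this circle, and that zero is real when $z$ is real. For $z=x+i\epsilon$, with $|x|$ large and $0<\epsilon\le1$, this zero is $a(z)$: this holds at $\epsilon=1$, and $a(z)$ cannot cross the circle. Hence $\rho$ has compact support.

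For $\rho$-almost every $x$ one has $\int(x-y)^{-2}d\rho(y)=\infty$. At $z=x+i\epsilon$ we then have ${\rm Im}\,a\ge-{\rm Im}\,G\gg\epsilon$ as $\epsilon\to0$. Put $I=\int P_t(x)|a(z)-t|^{-2}d\nu$. The imaginary part of $G=\int P_t\,(a-t)^{-1}d\nu$ reads
$$-{\rm Im}\,G=I\ {\rm Im}\,a+O(\epsilon\sqrt I),$$
so $\limsup I\le1$. On the other hand, (1.3) provides $\delta',c>0$ such that $\kappa\int|w-t|^{-2}d\nu\ge1+c$ whenever ${\rm dist}(w,J)\le\delta'$.

The function $a$ is bounded on bounded sets, because $E\sim-w$ for large $w$. It therefore has at $x$ a cluster value at distance at least $\delta'$ from $J$. This is a closed condition, so it holds on the whole support. The cluster set from the upper half plane is connected, and off $J$ it consists of zeros of $E(x,\cdot)$. It is thus a single point.

We conclude that $a$ is continuous up to the real axis, and that $\rho$ has the continuous density ${\rm Im}\,a/\pi$. Where this density is positive, the imaginary part of $E(x,a)=0$ gives
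$$\int\frac{P_t(x)}{|a(x)-t|^2}\,d\nu=1. \tag{2.3}$$
By continuity (2.3) holds on the whole support.

*Local structure.* Where ${\rm Im}\,a>0$, (2.3) shows that $\partial_wE=-1+\int P_t\,(a-t)^{-2}d\nu$ is not zero. So $a$ is analytic there.

Let $x_0$ be a point of the support where $w_0=a(x_0)$ is real. Suppose that $w_0$ is to the right of $J$; the other case is symmetric. At $(x_0,w_0)$ we have $\partial_wE=0$ and $\partial_w^2E<0$. The Weierstrass preparation theorem gives
$$E=-e(z,w)\left[(w-\alpha(z))^2-\beta(z)\right],\qquad a=\alpha+\sqrt\beta,\qquad H=e\cdot(w-\alpha+\sqrt\beta),$$
with $\alpha,\beta,e$ real analytic and $e(x_0,w_0)>0$. The function $\beta$ vanishes at $x_0$ and takes negative values arbitrarily close to it.

A double zero of $\beta$ would make ${\rm Im}\,a$ change sign on the real axis. Suppose the zero has order three or more. At $z=x_0+i\epsilon$, the inequality ${\rm Im}\,a\ge{\rm Im}\,V'$ gives $\alpha'(x_0)\ge\kappa$, whereas ${\rm Im}\,H(z,w_0)\ge0$ gives $\alpha'(x_0)\le0$. The zero is therefore simple, and $x_0$ is a square root edge.

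*One cut.* In a bounded gap of the support, $a$ is real and increasing. Since $(a-t)G_t>0$, it never equals $t$, for almost every $t$. Its values at the two ends lie off $J$, so it stays on one side of $J$. Each $G_t$ is decreasing and has the sign of $a-t$. Hence
$$\partial_wE(x,a(x))=-1+\int\frac{G_t(x)}{a(x)-t}\,d\nu$$
is strictly monotone in the gap. But it vanishes at both ends, so there is no such gap.

The support is thus an interval $[x_-,x_+]$, and $\rho(x)/\sqrt{(x_+-x)(x-x_-)}$ is positive and analytic on it. The function ${\rm Re}\,a$ is analytic on it as well, being equal to $\alpha$ near the edges. The sign of $G_t$ outside the support shows that $a(x_-)<\min J$ and $a(x_+)>\max J$.

If a sequence of solutions converges weakly, then $E$ converges locally uniformly, and so does $a$ off the real axis. The local descriptions above are stable under this convergence. Therefore $x_\pm$ converge, and the two analytic functions just mentioned converge uniformly on a complex neighbourhood of the support.

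*The gauge.* We define $U$ on the support by $U'={\rm Re}\,a$, so that
$$a(x\pm i0)=U'(x)\pm i\pi\rho(x).$$
The imaginary part of $\int(a-t)G_t\,d\nu=\int P_t\,d\nu$ shows that $2U'-V'$ is the conditional mean of $t$ given $y$ under $\sigma$.

This function is non-decreasing for the solutions obtained from the matrix model. Indeed, given the eigenvalues $\lambda_1\le\dots\le\lambda_n$, the mean value of $A_n$ in the $i$-th eigenvector is
$$b_i=\frac1n\frac{\partial}{\partial\lambda_i}\log\int_{U(n)}e^{n\,{\rm tr}\,A_nO\,{\rm diag}(\lambda)\,O^\dagger}dO .$$
The logarithm is convex and symmetric in $\lambda$, so $b_1\le\dots\le b_n$. Along our subsequence, the empirical measure of the $\lambda_i$ converges in probability to $\rho$. Thus $2U'-V'$, as a function of the quantile of $\rho$, is the weak limit of the non-decreasing step functions $\langle b_i\rangle$.

It follows that $U''\ge\kappa/2$ on the support, for these solutions and for their limits. We continue $U$ analytically to $I_0=[x_--\epsilon_0,x_++\epsilon_0]$, and then affinely as a $C^1$ function. By compactness, one small $\epsilon_0=\epsilon_0(V,J,\delta)$ ensures that $U''\ge\kappa/4$ on $I_0$, that $a>U'$ to the right of the support, and that $a<U'$ to the left. This is the gauge $U_A$.

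*The curve.* The points $a(x\pm i0)$ describe an analytic Jordan curve $\Gamma$, made of two graphs. Its interior $\Omega$ contains $J$. Let $X$ be the holomorphic function near $\Gamma$ such that $X(a(x\pm i0))=x$, and let $G_\nu(w)=\int(w-t)^{-1}d\nu$.

For large $w$, the function $\log H(z,w)$ is holomorphic off the cut and behaves as $-G_\nu(w)/z$ at infinity. Near the cut it equals $\log(-E/w)-\log(1-a/w)$, and the first term has no jump. Integrating around the cut, and then by parts, we get
$$G_\nu(w)=\frac1{2\pi i}\oint_\Gamma\frac{X(v)\,dv}{w-v}.$$
This means that
$$X=G_\nu+h',\qquad h\hbox{ holomorphic on }\overline\Omega\hbox{ and real on the real axis}. \tag{2.4}$$
The maximum principle then gives
$${\rm Im}\,X<0\quad\hbox{in the upper half of }\Omega. \tag{2.5}$$

We now glue $\Omega$ to the cut sphere $\hat{\mathbb C}\setminus[x_-,x_+]$ by identifying $x\pm i0$ with $a(x\pm i0)$. The result is a Riemann sphere. Let $\omega$ be its coordinate such that $x=\omega+O(1/\omega)$ at infinity. *The curve $\gamma_A$ is the seam of this gluing, drawn in the $\omega$ plane.*

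For a finite source, $x$ and $a$ extend to rational functions of $\omega$. By (2.4),
$$a=Q(\omega),\qquad x=\omega+\frac1N\sum_l\frac1{Q'(\omega_l)(\omega-\omega_l)},\qquad Q(\omega_l)=a_l,$$
where $Q$ is the polynomial part of $V'(x(\omega))$ and the $\omega_l$ are real. By (2.5), $\gamma_A$ is the closure of the set of non-real $\omega$ at which $x$ is real. Its equation is
$$\frac1N\sum_l\frac1{Q'(\omega_l)\,|\omega-\omega_l|^2}=1. \tag{2.6}$$
If $\gamma_A$ is a circle, reflection shows that $x$ has a single pole inside it, so $A$ is scalar.

## 3. The $U(N)$-invariant projector.

We first study the orthogonal projector onto $\mathcal F_U$, which is the kernel of the model with potential $W_A$. The method will apply to $\mathcal G_U$ as well.

By compactness, it is enough to prove the theorem along a sequence of sources whose solutions $\sigma$ converge. The data of section 2 then depend on $N$, but converge uniformly on fixed neighbourhoods. We usually omit this dependence. The positive constants $c,C$ do not depend on $N$.

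*Coordinates.* As in [14], let $s=s(x)$ be the increasing map that carries $\rho$ to the semicircle law on $[-2,2]$. Both densities have square root edges, so $s$ is conformal near the support. We extend it to a diffeomorphism of $\mathbb R$, and identify $L^2(dx)$ with $L^2(ds)$ through the factor $\sqrt{dx/ds}$.

Put $s=\zeta+1/\zeta$, the cut plane corresponding to $|\zeta|>1$. Then $x(\zeta)$ and $a(\zeta)$ are holomorphic near the unit circle $\mathbb T$, and $a(\zeta)$ is a conformal parametrization of $\Gamma$. The definition of $s$ reads
$$\left(a(\zeta)-a(1/\zeta)\right)dx=(\zeta-1/\zeta)\,ds. \tag{3.1}$$
The function $D(\zeta)=\zeta\exp\left(-\frac14(\zeta^2-\zeta^{-2})\right)$ has modulus one on $\mathbb T$, and
$$\frac{d\log D}{dx}=U'-a(\zeta)=a(1/\zeta)-U'. \tag{3.2}$$

We fix $1<R_1<R_2$ close to 1, and call "ellipse $R$" the image of $|\zeta|=R$. A function $f(x)$ holomorphic on and inside the ellipse $R_2$ has the *symbol*
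$$u_f(\zeta)=\sqrt{2\pi x'(\zeta)}\ D(\zeta)^{-N}f(x(\zeta)),\qquad1<|\zeta|\le R_2 .$$
We write $\|u\|_R$ for the maximum of $|u|$ on $|\zeta|=R$.

Let $\psi_k(s)$ be the orthonormal Hermite functions for the weight $e^{-Ns^2/2}$. We use the Plancherel–Rotach formulae [15]:
$$\psi_{N+m}(\zeta+1/\zeta)=\frac{D^N\zeta^m}{\sqrt{2\pi(1-\zeta^{-2})}}\,(1+o(1)), \tag{3.3}$$
$$\psi_{N+m}(2\cos\vartheta)=\frac{\cos\left[N(\vartheta-\frac12\sin2\vartheta)+(m+\frac12)\vartheta-\frac\pi4\right]}{\sqrt{\pi\sin\vartheta}}+o(1). \tag{3.4}$$
The first is uniform for $|m|\le\log^2N$ on compact subsets of $|\zeta|>1$; the range of $m$ follows from $m=0$ by rescaling. The second is uniform for fixed $m$ on compact subsets of $(0,\pi)$.

For $n=N+m$ with $|m|\le\log^2N$, we also have
$$\sum_{k<n}|\psi_k(s)|^2\le C|\psi_n(s)|^2\quad\hbox{on and outside the ellipse }R_1. \tag{3.5}$$
Indeed, the recurrence relation expresses $(\psi_k)_{k<n}$ as $\sqrt{n/N}\,\psi_n$ times a column of the resolvent of a Jacobi matrix of norm at most $2\sqrt{n/N}$. The integral of $\psi_n^2$ over the real points outside that ellipse is $O(e^{-cN})$.

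By (3.3), the symbol of $\psi_{N+m}$ is close to $\zeta^m$. We therefore embed $L^2(\mathbb R)$ in $L^2(\mathbb T)$ by $\psi_{N+m}\mapsto\zeta^m$. Projectors are extended by the identity on the $\zeta^m$ with $m<-N$.

*Hardy spaces.* Let $\mathcal H_-$ be the closed span of the $\zeta^m$ with $m<0$, and $\Pi_-$ its orthogonal projector. Let $\eta$ be an orientation preserving analytic diffeomorphism of $\mathbb T$. The map $F\mapsto(F\circ\eta)\sqrt{\eta'}$ is unitary. Call $\mathcal H_\eta$ the image of $\mathcal H_-$, and $\Pi_\eta$ its orthogonal projector. With respect to $d\tilde\zeta/2\pi i$, the operator $\Pi_\eta-\Pi_-$ has the integral kernel
$$\frac{\sqrt{\eta'(\zeta)}\sqrt{\eta'(\tilde\zeta)}}{\eta(\zeta)-\eta(\tilde\zeta)}-\frac1{\zeta-\tilde\zeta}. \tag{3.6}$$
This kernel is analytic and vanishes on the diagonal. So $\Pi_\eta-\Pi_-$ is of trace class and has trace zero.

**Lemma.** *Let $\eta_N,\eta$ be such diffeomorphisms, with $\eta_N\to\eta$ uniformly near $\mathbb T$, and let $R_2$ be close enough to 1. Let $\mathcal E_N\subset L^2(\mathbb R)$ have dimension $N$ and consist of functions holomorphic on and inside the ellipse $R_2$. Assume, uniformly for unit vectors $f\in\mathcal E_N$, that:*

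*(a) the $L^2$ norm of $f$ outside the ellipse $R_1$ is $O(e^{-cN})$;*

*(b) $u_f=(F\circ\eta_N)\sqrt{\eta_N'}+o(1)$ on $R_1\le|\zeta|\le R_2$, for some $F$ which is holomorphic on and outside $\eta_N(|\zeta|=R_1)$ and vanishes at infinity.*

*Then the orthogonal projector $\Pi_N$ onto $\mathcal E_N$ satisfies $\|\Pi_N-\Pi_\eta\|_{HS}\to0$.*

*Proof.* Introduce the functions of the second kind
$$\hat\psi_n(w)=e^{Nw^2/4}\int\frac{\psi_n(s)e^{-Ns^2/4}}{w-s}\,ds=\frac1{\psi_n(w)}\int\frac{\psi_n(s)^2}{w-s}\,ds .$$
The last integral is bounded on the ellipse $R_2$. Near its two real points this follows by deforming the path, since $\psi_n$ is exponentially small there.

Let $f\in\mathcal E_N$ be a unit vector, and let $c_k$ be the Hermite coefficients of its restriction to the real points inside the ellipse $R_2$. Take $n=N+m$ with $0\le m\le\log^2N$. The Cauchy and Christoffel–Darboux formulae give
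$$f(s)-\sum_{k<n}c_k\psi_k(s)=\frac{\sqrt{n/N}}{2\pi i}\oint_{R_2}f(w)\,\frac{\psi_n(s)\hat\psi_{n-1}(w)-\psi_{n-1}(s)\hat\psi_n(w)}{w-s}\,dw .$$
By (3.3), on and inside the ellipse $R_1$ this remainder is at most
$$C\,\|u_f\|_{R_2}\,R_2^{-m}\left(|\psi_n(s)|+|\psi_{n-1}(s)|\right). \tag{3.7}$$
Together with (3.5), this gives
$$\|u_f\|_{R_1}\le CR_1^m+C(R_1/R_2)^m\|u_f\|_{R_2}.$$
Assumption (b) and the maximum principle give $\|u_f\|_{R_2}\le C\|u_f\|_{R_1}+o(1)$. Choosing $m$ large and fixed, we see that both norms are bounded. Then (3.7), (3.5) and (a) show that
$${\rm dist}\left(f,\ {\rm span}\{\psi_k:k<N+m\}\right)\le CR_2^{-m},\qquad0\le m\le\log^2N. \tag{3.8}$$

Suppose that vectors $f_N\in\mathcal E_N$ of norm at most one converge weakly to $u\in L^2(\mathbb T)$. By (3.8), $u$ extends holomorphically to $1<|\zeta|<R_2$. By (3.3), (3.5) and (3.7), $u_{f_N}\to u$ uniformly on $|\zeta|=R_1$. Assumption (b) then gives $\oint u\,\eta^{-j-1}\sqrt{\eta'}\,d\zeta=0$ for all $j\ge0$. Moving the contour to $\mathbb T$, we find $u\in\mathcal H_\eta$. Every weak limit point $\Pi_\infty$ of $\Pi_N$ thus has its range in $\mathcal H_\eta$, and so $0\le\Pi_\infty\le\Pi_\eta$.

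It remains to count dimensions. In the basis $\zeta^m$, put
$$d_+(\Pi)=\sum_{m\ge0}\Pi_{mm},\qquad d_-(\Pi)=\sum_{m<0}(1-\Pi_{mm}).$$
We have $d_+=d_-$ for $\Pi_N$ because $\dim\mathcal E_N=N$, and for $\Pi_\eta$ by (3.6). By (3.8), $(\Pi_N)_{mm}\le CR_2^{-2m}$ for $0\le m\le\log^2N$, and the remaining terms of $d_+(\Pi_N)$ add up to $O(NR_2^{-2\log^2N})$. So $d_+$ passes to the limit. With Fatou's lemma we obtain
$$d_+(\Pi_\eta)\ge d_+(\Pi_\infty)=\lim d_\pm(\Pi_N)\ge d_-(\Pi_\infty)\ge d_-(\Pi_\eta)=d_+(\Pi_\eta).$$
All these are equalities, so $\Pi_\infty=\Pi_\eta$. For an orthogonal projector, $\|\Pi-\Pi_-\|_{HS}^2=d_++d_-$. The Hilbert–Schmidt norms therefore converge too, which proves the lemma. $\square$

*The polynomials.* Define $\eta_1(\zeta)$ by
$$x=\tfrac12(x_++x_-)+\tfrac14(x_+-x_-)(\eta_1+1/\eta_1),$$
so that $\eta_1$ maps the cut plane onto the exterior of the unit disc.

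Let $f=p\,e^{-N(V-U)}\in\mathcal F_U$ be a unit vector. By (3.2), $f=D^N\tilde p$, where $\tilde p$ is a constant multiple of $p(x)\exp(-N\int\log(x-y)\,d\rho(y))$. This function is holomorphic off the cut and vanishes at infinity. Hence (b) holds for $\eta_1$, with no error term.

On the cut $|\tilde p|=|f|$, so Cauchy's formula bounds $\tilde p$ outside the ellipse $R_1$. To the right of that ellipse we get $|f(x)|\le C\exp(-N\int_{x_+}^x(a-U'))$, and similarly to the left. This proves (a). The orthogonal projector $\Pi^F$ onto $\mathcal F_U$ therefore satisfies
$$\|\Pi^F-\Pi_{\eta_1}\|_{HS}\to0. \tag{3.9}$$

## 4. Generalization to the space of exponentials.

Let $\Theta$ be the conformal map of $\Omega$ onto the unit disc which vanishes at the midpoint of $J$ and has positive derivative there. Put $\eta_2(\zeta)=\Theta(a(\zeta))$. By the reflection principle, it converges uniformly near $\mathbb T$ along our sequence. We shall verify (a) and (b) for $\mathcal G_U$ and $\eta_2$.

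*Two inequalities.* Let $U^*$ be the Legendre transform of $U$. We write $U^*(w)$ for $U^*({\rm Re}\,w)$, and define $\xi(w)$ by $U'(\xi)={\rm Re}\,w$. Put
$$S(w)=\int\log(w-t)\,d\nu(t)+h(w).$$
Then $S'=X$, and $e^{NS}=e^{Nh}\prod_l(w-a_l)$ is holomorphic. We work in the $\epsilon_1$-neighbourhood $\Omega_1$ of $\Omega$, with $\epsilon_1$ small and fixed.

The gradient of $U^*-{\rm Re}\,S$ is $(\xi-{\rm Re}\,X,\ {\rm Im}\,X)$, which vanishes on $\Gamma$. We choose the constant in $h$ so that the function itself vanishes there. Its Laplacian near $\Gamma$ is $1/U''(\xi)>0$. By (2.5), it increases as one moves vertically from $\Gamma$ towards the real axis. Therefore
$$U^*(w)-{\rm Re}\,S(w)\ge c\ {\rm dist}(w,\Gamma)^2\qquad\hbox{on }\overline\Omega_1. \tag{4.1}$$

Next let $\zeta_0=re^{i\vartheta_0}$ and $\zeta_1=re^{i\vartheta_1}$, and write
$${\rm Re}\int_{\zeta_0}^{\zeta_1}\left(x(\zeta_0)-x(\zeta)\right)da(\zeta)=-\left(1-\cos(\vartheta_1-\vartheta_0)\right)Y(r,\vartheta_0,\vartheta_1). \tag{4.2}$$
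The left side is well defined because $\oint x\,da=2\pi i$. It vanishes to second order at $\vartheta_1=\vartheta_0$, so $Y$ is smooth.

At $r=1$ we have ${\rm Re}\,da=U''dx$, and the left side is comparable to $-(\cos\vartheta_1-\cos\vartheta_0)^2$. So $Y$ is comparable to $1-\cos(\vartheta_0+\vartheta_1)$. At $r=1$ and $\vartheta_1=-\vartheta_0$, the $r$-derivative of the left side is, by (3.1),
$${\rm Re}\left[\zeta_0x'(\zeta_0)\left(a(1/\zeta_0)-a(\zeta_0)\right)\right]=4\sin^2\vartheta_0 .$$
Thus $\partial_rY=-2$ wherever $Y$ vanishes at $r=1$. It follows that
$$Y\ge c(1-r)\qquad\hbox{for }r<1\hbox{ close to }1. \tag{4.3}$$

*A reproducing formula.* Let $f=g\,e^{-NU}\in\mathcal G_U$ be a unit vector. We can write $g(x)=\ell(e^{Nx\,\cdot})$, where the functional $\ell$ is a combination of values and derivatives at the $a_l$, and $\ell$ annihilates holomorphic multiples of $e^{NS}$. Let
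$$L=\sup\left\{|\ell(\varphi)|:\ \varphi\hbox{ holomorphic on }\overline\Omega,\ |\varphi|\le e^{NU^*}\hbox{ there}\right\}<\infty .$$

We use a weighted Cauchy formula, in the manner of [16]. The weight $k_b(w)=e^{N(w-b)\xi(b)}$ satisfies $k_w(w)=1$. By convexity, $|k_b(w)|\le e^{N(U^*(w)-U^*(b))}$. For $\varphi$ holomorphic on $\overline\Omega_1$, the Cauchy–Pompeiu formula applied to $b\mapsto\varphi(b)k_b(w)$ gives
$$\varphi(w)=\frac N{2\pi}\int_{\Omega_1}\frac{\varphi(b)k_b(w)}{U''(\xi(b))}\,d^2b+\frac1{2\pi i}\oint_{\partial\Omega_1}\frac{\varphi(b)k_b(w)}{b-w}\,db .$$
Now $|\ell(k_b)|=e^{-NU^*(b)}|f(\xi(b))|$ involves only the values of $f$ on the real axis. Applying $\ell$, we get
$$\ell(\varphi)=\int_{\Omega_1}\varphi\,e^{-NU^*}\,\mathsf m\ d^2b+O\Big(L\sup_{\partial\Omega_1}|\varphi|e^{-NU^*}\Big), \tag{4.4}$$
where $\mathsf m$ does not depend on $\varphi$ and $\|\mathsf m\|_{L^2(\Omega_1)}\le CN$.

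Let $\varphi$ be holomorphic on $\overline\Omega$. Let $\Lambda=a(|\zeta|=r)$ with $1/R_2\le r\le1$, and assume $|\varphi e^{-NS}|\le1$ on $\Lambda$. Define
$$\tilde\varphi(b)=\varphi(b)\,1_{b\ {\rm inside}\ \Lambda}+\frac{e^{NS(b)}}{2\pi i}\oint_\Lambda\frac{\varphi(v)e^{-NS(v)}}{b-v}\,dv .$$
This function has no jump across $\Lambda$, so it is holomorphic on $\overline\Omega_1$. Also $\ell(\tilde\varphi)=\ell(\varphi)$. Inserting it in (4.4) and using (4.1) on $\partial\Omega_1$, we find
$$\ell(\varphi)=\int_{{\rm inside}\ \Lambda}\varphi\,e^{-NU^*}\mathsf m\ d^2b+\int_{\Omega_1}e^{N(S-U^*)}\,\mathsf m\left[\oint_\Lambda\frac{\varphi(v)e^{-NS(v)}}{b-v}\frac{dv}{2\pi i}\right]d^2b+O(Le^{-cN}). \tag{4.5}$$
The bracket is $O(1+|\log{\rm dist}(b,\Lambda)|)$, hence bounded in $L^2(\Omega_1)$.

*Condition (a).* Taking $\Lambda=\Gamma$ in (4.5) gives $L\le CN+CLe^{-cN}$. So $L\le CN$ for large $N$. Applied to $\varphi(w)=e^{Nxw}$ with $x>x_+$, this bound reads
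$$|f(x)|\le CN\exp\left(-N\left[U(x)-U(x_+)-U'(x_+)(x-x_+)\right]\right).$$
The same holds to the left of $x_-$, and (a) follows.

*Condition (b).* Let $R_1\le|\zeta|\le R_2$, and put
$$z=x(\zeta),\qquad v_0=a(1/\zeta),\qquad\Phi=zv_0-S(v_0).$$
We apply (4.5) with $r=1/|\zeta|$ and $\varphi(w)=e^{N(zw-\Phi)}$. Since $X(v_0)=z$, the point $v_0\in\Lambda$ is a saddle point of $\varphi e^{-NS}$. By (4.2) and (4.3), $|\varphi e^{-NS}|\le e^{-cN|v-v_0|^2}$ on $\Lambda$.

By (4.1), $|\varphi|e^{-NU^*}\le e^{-cN}$ on $\Lambda$. This function is monotone on vertical lines, so the bound also holds inside $\Lambda$. The first term of (4.5) is therefore exponentially small.

In the second term, (4.1) allows us to restrict $b$ to a fixed thin neighbourhood $\mathcal N$ of $\Gamma$, at positive distance from all these contours $\Lambda$. Thus
$$g(z)e^{-N\Phi}=\oint_\Lambda q\,\varphi\,e^{-NS}\frac{dv}{2\pi i}+O(e^{-cN}),\qquad q(v)=\int_{\mathcal N}\frac{e^{N(S(b)-U^*(b))}\,\mathsf m(b)}{b-v}\,d^2b .$$
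The function $q$ does not depend on $\zeta$. It is holomorphic and $O(N)$ on a fixed neighbourhood of the closed region bounded by $a(|\zeta|=1/R_1)$. The saddle point method has error $O(N^{-3/2}\sup|q|)$, and gives
$$g(z)e^{-N\Phi}=\frac{q(v_0)}{i\sqrt{2\pi NX'(v_0)}}+O(N^{-1/2}),$$
with a branch of the root continuous in $\zeta$.

By (3.2), $e^{N(\Phi-U(z))}$ is a constant multiple of $D^N$. The constant has modulus one, because ${\rm Re}\,S=U^*$ on $\Gamma$. Since $X'(v_0)=dz/dv_0$, we obtain
$$u_f=\tilde q(v_0)\sqrt{dv_0/d\zeta}+O(N^{-1/2}),$$
where $\tilde q$ is a constant multiple of $q$. By symmetry about the real axis, $v_0=\Theta^{-1}(1/\eta_2(\zeta))$. This is (b), with
$$F(\eta)=\frac i\eta\ \tilde q\left(\Theta^{-1}(1/\eta)\right)\sqrt{(\Theta^{-1})'(1/\eta)} .$$
By the lemma, the orthogonal projector $\Pi^G$ onto $\mathcal G_U$ satisfies
$$\|\Pi^G-\Pi_{\eta_2}\|_{HS}\to0. \tag{4.6}$$

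## 5. The limiting projector and the best gauge.

*The angles.* The seam $\gamma$ is parametrized by $\omega(\zeta)$, and $F\mapsto(F\circ\omega)\sqrt{2\pi\omega'}$ is a unitary map from $L^2(\gamma)$ to $L^2(\mathbb T)$. By construction, $\eta_1$ uniformizes the exterior of $\gamma$ and $\eta_2$ its interior. The exterior Hardy space thus becomes $\mathcal H_{\eta_1}$, and the interior one becomes $\mathcal H_{\eta_2}^\perp$. So $\mathcal C_\gamma$ is the projector onto $\mathcal H_{\eta_1}$ along $\mathcal H_{\eta_2}^\perp$.

Consider any bounded projector $P$, and let $\Pi,\Pi'$ be the orthogonal projectors onto the ranges of $P$ and $P^*$. Then $P(\Pi+\Pi'-1)=\Pi$, and $\Pi+\Pi'-1$ has the inverse $P+P^*-1$. Hence
$$K_U=\Pi^F(\Pi^F+\Pi^G-1)^{-1},\qquad\mathcal C_\gamma=\Pi_{\eta_1}(\Pi_{\eta_1}+\Pi_{\eta_2}-1)^{-1}.$$
Let $\mathcal C$ be the Cauchy projector of the limiting solution. From (3.6), (3.9) and (4.6) we deduce
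$$\|K_{U_A}-\mathcal C\|_{HS}\to0,\qquad\|\mathcal C_{\gamma_A}-\mathcal C\|_{HS}\to0. \tag{5.1}$$
The non-zero eigenvalues of $K_U-K_U^*$ are the non-zero numbers $\pm i\tan\theta_j$. Part (i) of the theorem follows from the Hoffman–Wielandt inequality. By (1.2), we also get
$$1+\chi^2(W_A)=\prod_j\left(1+\mu_j(\gamma_A)^2\right)+o(1)=O(1). \tag{5.2}$$

Let $K_0(s,s')=\sum_{k<N}\psi_k(s)\psi_k(s')$. By (5.1) and (3.6), $K_{U_A}-K_0$ is bounded in Hilbert–Schmidt norm. Its rank is at most $2N$, so its trace norm is $O(\sqrt N)$. Apply this to the sources $A\otimes1_k$, using the same limit point $\sigma$ for each $k$. It shows that their mean eigenvalue density converges to $\rho$. Hence $\rho$, $U_A$ and $\gamma_A$ do not depend on the limit point chosen in section 2.

*The constant.* Martino and Wang [10] express the Loewner energy through a fermionic Grunsky operator. For analytic curves, the form we need follows from the boson–fermion correspondence.

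Let $\omega(\eta)$ be the exterior conformal map of $\gamma$, and expand
$$\log\frac{\omega(\eta)-\omega(\tilde\eta)}{\eta-\tilde\eta}={\rm const}-\sum_{k,l\ge1}\frac{B_{kl}}{\sqrt{kl}}\,\eta^{-k}\tilde\eta^{-l},$$
$$T(\eta,\tilde\eta)\equiv\frac{\sqrt{\omega'(\eta)}\sqrt{\omega'(\tilde\eta)}}{\omega(\eta)-\omega(\tilde\eta)}-\frac1{\eta-\tilde\eta}=\sum_{i,j\ge0}T_{ij}\,\eta^{-i-1}\tilde\eta^{-j-1}.$$
The first expansion defines the Grunsky matrix. In the coordinate $\eta$ we have $\mathcal C_\gamma=\Pi_-+T$, where $T$ maps $\mathcal H_-^\perp$ to $\mathcal H_-$. So $\prod(1+\mu_j^2)=\det(1+T^*T)$, which is the sum of the squared moduli of all minors of $T$.

Take $2n$ variables $z_i,\tilde z_i$ near infinity, and put $p_k=\sum_i(z_i^{-k}-\tilde z_i^{-k})$. Then
$$\exp\Big(-\frac12\sum_{k,l}\frac{B_{kl}}{\sqrt{kl}}\,p_kp_l\Big)=\frac{\det\left[(z_i-\tilde z_j)^{-1}+T(z_i,\tilde z_j)\right]}{\det\left[(z_i-\tilde z_j)^{-1}\right]}=\sum_{(\alpha|\beta)}\pm\det(T_{\alpha_i\beta_j})\ s_{(\alpha|\beta)}(p).$$
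The first equality is Cauchy's determinant formula. The second is the standard Schur function expansion, with partitions in Frobenius notation, and holds for any series $T$ [17].

Since $n$ is arbitrary, the two outer members agree as series in the $p_k$. Schur functions are orthonormal when the $p_k/\sqrt k$ are independent standard complex gaussians. Taking the mean square of both sides, we obtain
$$\prod_j(1+\mu_j^2)=\det(1-B^*B)^{-1/2}=e^{I^L(\gamma)/24}. \tag{5.3}$$

*Other gauges.* It remains to show that no sequence of potentials does better than $W_A$. We may assume that its $\chi^2$ is bounded. Both Slater determinants are then square integrable, so both spaces lie in $L^2$.

Write the new gauge as $U_A+\phi_N/N$. The new projector is $\tilde K=e^{\phi_N}Ke^{-\phi_N}$, with $K=K_{U_A}$. By (1.2), $\tilde K-\tilde K^*$ is bounded in Hilbert–Schmidt norm. We work in the variable $s$, and normalize $\phi_N$ to have median zero on $(-2,2)$.

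We first show that a subsequence of $\phi_N$ converges. Let $K_\pm$ be the symmetric and antisymmetric parts of $K$, and put $\Delta\phi=\phi_N(s)-\phi_N(s')$. The integral kernel of $\tilde K-\tilde K^*$ is $2K_+\sinh\Delta\phi+2K_-\cosh\Delta\phi$. We divide it by $\cosh\Delta\phi$ and use the bound on $K-K_0$. This gives
$$\iint\mathsf d(s,s')^2K_0(s,s')^2\,ds\,ds'\le C,\qquad\mathsf d=\tanh|\Delta\phi|. \tag{5.4}$$

Fix a compact interval $I\subset(-2,2)$ and a small $\epsilon>0$. We have
$$(s-s'')K_0(s,s'')=\psi_N(s)\psi_{N-1}(s'')-\psi_{N-1}(s)\psi_N(s'').$$
By (3.4), this is a rapidly oscillating cosine in $s''\in I$, with amplitude bounded below uniformly in $s\in I$. For large $N$, its modulus therefore exceeds a constant $c_I>0$ on three quarters of every subinterval of length at least $\epsilon$.

Given $s,s'\in I$, choose a subinterval of length $\lambda=\max(|s-s'|,\epsilon)$ containing both. On at least half of it, the lower bound holds for $s$ and $s'$ simultaneously. The function $\mathsf d$ satisfies the triangle inequality. Averaging that inequality over this half, we get
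$$\frac{\mathsf d(s,s')^2}{\lambda^2}\le\frac{C_I}{\lambda^3}\int_{|s''-s|\le\lambda}(s-s'')^2\,\mathsf d(s,s'')^2K_0(s,s'')^2\,ds''+(s\leftrightarrow s').$$
Integrating over $s'$ and $s$ and using (5.4), we find, with $C_I$ independent of $\epsilon$,
$$\limsup_{N\to\infty}\iint_{I\times I}\frac{\mathsf d(s,s')^2}{\max(|s-s'|,\epsilon)^2}\,ds\,ds'\le C_I. \tag{5.5}$$

Now $|\tanh u-\tanh v|\le2\tanh|u-v|$. So for large $N$, $\tanh\phi_N$ lies within $O(\sqrt\epsilon)$, in $L^2(I)$, of a step function with steps of length $\epsilon$. This sequence is thus precompact. Along a subsequence, $\phi_N\to\phi$ almost everywhere on $(-2,2)$, with values in $[-\infty,\infty]$.

By (5.5) and Fatou's lemma, the indicator of $\{\phi=+\infty\}$ is locally in the Sobolev space $H^{1/2}$. An indicator in $H^{1/2}$ of an interval is constant [18]. Since the medians vanish, this set is null. The same holds for $\{\phi=-\infty\}$.

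*A symmetry argument.* By Egorov's theorem, there are compact subsets of $(-2,2)$, of nearly full measure, on which $\phi$ is bounded and $\phi_N\to\phi$ uniformly. Let $\iota$ be the indicator of one of them.

Let $v(s)$ be bounded, with compact support in $(-2,2)$. By (3.4) and the Riemann–Lebesgue lemma, multiplication by $v$ converges weakly, in our embedding, to multiplication by $v(\zeta+1/\zeta)$. The same holds for $|v|^2$, so the convergence is strong. With (5.1), this gives
$$\iota\,(2\tilde K-1)\,\iota\ \longrightarrow\ \mathcal S_\phi\equiv\iota\,e^{\phi}(2\mathcal C-1)e^{-\phi}\,\iota\qquad\hbox{strongly}.$$

By Cauchy's theorem, the range and the kernel of $\mathcal C$ are both isotropic for the bilinear form $\oint uv\,d\zeta$. The transpose of $\mathcal C$ for this form is therefore $1-\mathcal C$, and that of $\mathcal S_\phi$ is $-\mathcal S_{-\phi}$. So $\mathcal S_\phi$ and $\mathcal S_{-\phi}$ have the same singular values.

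We apply the three lines theorem to the exterior powers $z\mapsto\wedge^k\mathcal S_{z\phi}$ on the strip $|{\rm Re}\,z|\le1$. It gives $\|\wedge^k\mathcal S_0\|\le\|\wedge^k\mathcal S_\phi\|$. Norms are lower semicontinuous under strong limits. Letting $\iota$ tend to 1, we obtain for every $k$
$$\|\wedge^k(2\mathcal C-1)\|\le\liminf\|\wedge^k(2\tilde K-1)\|. \tag{5.6}$$

For a projector $P$ with angles $\theta_j$, one has $\log\|\wedge^k(2P-1)\|=y_1+\dots+y_k$, where $y_j\ge0$ and $\cosh y_j=1/\cos\theta_j$. Pass to a subsequence along which each $y_j(\tilde K)$ converges. By (5.6), the limits weakly majorize the $y_j(\mathcal C)$. Since $\log\cosh y$ is convex and increasing for $y\ge0$, it follows that
$$\liminf\,(1+\chi^2)\ge\prod_j\cosh^2y_j(\mathcal C)=\lim\prod_j\left(1+\mu_j(\gamma_A)^2\right).$$
Together with (5.2) and (5.3), this proves part (ii).

## 6. Example: the gaussian potential.

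For $V=x^2/2$ we have $\kappa=1$ and $Q(\omega)=\omega$. Equation (2.6) becomes
$$\int\frac{d\nu(t)}{|\omega-t|^2}=1 .$$
This is Biane's curve [12], the locus of the complex saddle points of the double integral of [1].

If $A$ has eigenvalues $\pm a$ with equal multiplicities, the curve is $|\omega^2-a^2|^2=|\omega|^2+a^2$. With $J=[-a,a]$, condition (1.3) holds for some $\delta$ exactly when $a<1$. The theorem thus covers the whole one-cut phase below the critical point $a=1$.

Suppose next that the $a_l$ lie in $J=[-2\sqrt v,2\sqrt v]$ and that $\nu$ tends to the semicircle law of variance $v$. These sources are eventually admissible, for every $v>0$. The limiting curve is the ellipse
$$\omega=\sqrt{1+v}\,(\eta+q/\eta),\qquad|\eta|=1,\qquad q=\frac v{1+v}.$$
Its Grunsky matrix is ${\rm diag}(q,q^2,\dots)$, and we find
$$\lim_{N\to\infty}\ \inf_W\int\frac{\rho_N^2}{\rho_N^W}=\prod_{k\ge1}\left(1-q^{2k}\right)^{-1/2}.$$

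## 7. Conclusion.

For a uniformly convex polynomial potential and an admissible source, the growth of the norm of $K$ can be removed by a change of gauge. The non-orthogonality that remains comes from the two sides of the curve $\gamma$. Polynomials give the Hardy space of its exterior, and the null space of $K$ gives that of its interior. In the best gauge for (1.2), the squared overlap of the two Slater determinants is $e^{-I^L(\gamma)/24}+o(1)$.

We have proved optimality of the gauge for the product (1.2), not for the norm of $K$ alone, and our argument gives no rate of convergence. Non-convex potentials, several cuts and the critical point at which a gap opens are not covered. It would be interesting to know how (1.4) behaves with $N$ at that critical point.
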